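\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=27truemm,right=27truemm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Aw}{\mathsf{A}}
\newcommand{\Rb}{\overline{R}}

\begin{document}
\title{A Simpler Deterministic Approximation Algorithm\\ for Metric TTP-2 with $n\equiv 2 \pmod 4$ Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TTP-2 asks for a double round-robin tournament of minimum total traveling distance in which no team has three home games or three away games in a row.
For metric distances and $n\equiv2$ (mod 4) teams, $n\ge 6$, Kanaya and Takazawa (2023) gave a deterministic $(1+9/n)$-approximation algorithm running in $O(n^3)$ time.
We give a short proof of their theorem, based on a new tournament: the ordinary circle method with three rules for the venues.
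The ratio follows by averaging over $n$ numberings of the teams.
Under the same assumptions and in the same running time, the proof yields the better ratio $1+9/(2n)$.
\end{abstract}

\section{Introduction}
In the \textit{traveling tournament problem} (\textit{TTP}), introduced by Easton \textit{et al.}\ \cite{Easton}, we are given an even number $n$ of teams $t_1,\ldots,t_n$, each with a home venue.
We look for a double round-robin tournament, in which every team hosts every other team exactly once, with the least total traveling distance.
For a positive integer $k$, the problem \textit{TTP-$k$} has the following rules.
\begin{itemize}
\item \textit{Fixed-game-time}: The tournament lasts $2(n-1)$ days, and every team has one game per day.
\item \textit{No-repeat}: No two teams meet on two consecutive days.
\item \textit{Direct-traveling}: Every team starts at home, moves straight from the venue of each game to that of the next, and finally goes home.
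\item \textit{Bounded-by-$k$}: No team has $k+1$ home games or $k+1$ away games in a row.
\end{itemize}
We write $d_{x,y}$ for the distance between the venues of $t_x$ and $t_y$.
Throughout the paper the distances are metric: they are nonnegative and symmetric, $d_{x,x}=0$, and the triangle inequality holds.

Approximation algorithms for $k\ge3$ can be found in \cite{WestphalNoparlik,Yamaguchi,ZhaoXiaoall}, and Van Bulck \textit{et al.}\ \cite{Survey} give a recent survey.
For $k=2$, the two residues of $n$ modulo 4 have been treated separately.
For $n\equiv0$ (mod 4), Thielen and Westphal \cite{ThielenWestphal} obtained the ratio $1+16/n$, which was lowered to about $1+4/n$ by Xiao and Kou \cite{XiaoKou} and to $1+3/n$ by Zhao and Xiao \cite{ZhaoXiao3}.

For $n\equiv2$ (mod 4), the ratio $3/2+O(1/n)$ of \cite{ThielenWestphal} was improved to $1+24/n$ by Imahori \cite{Imahori} and to about $1+12/n$ by Zhao and Xiao \cite{ZhaoXiao2}.
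The best ratio reported in \cite{Survey} is due to Zhao and Xiao \cite{ZhaoXiao3} and equals $1+5/n-10/(n(n-2))$.
Their algorithm takes $O(n^3)$ time with randomization and $O(n^4)$ time without it.
Kanaya and Takazawa \cite{KanayaTakazawa} showed that the same tournament gives the ratio $1+9/n$ deterministically in $O(n^3)$ time.
That tournament is assembled from four kinds of four-day super-games and a separate six-day ending, and its layout depends on $n$ modulo 8.
The analysis in \cite{KanayaTakazawa} follows six categories of teams through these pieces.

In this paper, we prove the theorem of Kanaya and Takazawa with a much simpler tournament, which has no super-games.
For every $n\equiv2$ (mod 4) with $n\ge6$, we obtain a deterministic algorithm with ratio $1+9/(2n)$ and time complexity $O(n^3)$.
(For $n=2$ no tournament is feasible.)
This ratio is smaller than $1+9/n$ for all $n$, and smaller than that of \cite{ZhaoXiao3} for $n\ge26$.
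The only result we use without proof is that a minimum weight perfect matching in a graph on $n$ vertices can be found in $O(n^3)$ time \cite{Gabow,Lawler}.

Several of our ingredients are known.
The lower bound is due to Campbell and Chen \cite{CampbellChen}, and pairing the teams by a minimum weight perfect matching is standard \cite{ThielenWestphal,XiaoKou}.
The circle method has been applied to individual teams in \cite{WestphalNoparlik,Yamaguchi,ZhaoXiaoall}, and cyclic shifts of a numbering are averaged in \cite{Imahori,ZhaoXiaoall}.
The tournament closest to ours is that of Zhao and Xiao \cite{ZhaoXiaoall} for general $k$, which builds on Westphal and Noparlik \cite{WestphalNoparlik}.
From it we take the idea of opening the second half with the last two rounds of the first half, with the venues exchanged.
In that tournament, venues are attached to positions on the circle, and trips follow a Hamiltonian cycle.
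We instead let the venue depend on the matched pairs containing the two teams, so that all but $O(n)$ trips follow the matching, and we play the rest of the second half backwards.

\section{Preliminaries}
From now on, $n\ge 6$ and $m=n/2$ is odd.

\subsection{Lower Bound}\label{SEClb}
Let $M$ be a minimum weight perfect matching in the complete graph on the teams with edge weights $d_{x,y}$, and let $d(M)$ be its weight.
Put $D(x)=\sum_{y}d_{x,y}$ and $\Delta=\sum_x D(x)$.
We only use numberings of the teams in which the edges of $M$ are $u_i=\{t_{2i-1},t_{2i}\}$ $(i=1,\ldots,m)$.
These pairs are called \textit{super-teams}.

A \textit{trip} of $t_x$ is a maximal sequence of consecutive away games of $t_x$.
In a feasible tournament, a trip has either one host $t_y$ and length $2d_{x,y}$, or two hosts $t_y,t_z$ and length $d_{x,y}+d_{x,z}+d_{y,z}$.
Define the \textit{chord} of the trip to be the edge $\{t_x,t_y\}$ in the first case and $\{t_y,t_z\}$ in the second.
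Since $t_x$ visits every other team once,
\begin{align}
\text{(traveling distance of $t_x$)}=D(x)+\text{(total weight of the chords of $t_x$)}. \label{chords}
\end{align}

The chords of the trips of $t_x$ with two hosts form a matching, which misses exactly $t_x$ and the hosts of the other trips.
Complete it arbitrarily to a perfect matching.
Each added edge $\{t_y,t_z\}$ weighs at most $d_{x,y}+d_{x,z}$, so the added edges together weigh no more than the chords of the trips with one host.
Thus the chords of $t_x$ weigh at least $d(M)$.
Summing \eqref{chords} over $x$, we recover the bound of \cite{CampbellChen}: the total traveling distance of every feasible tournament is at least
\begin{align}
\Delta+n\cdot d(M). \label{LB}
\end{align}

\subsection{The Circle Method}
The classical circle method (see, e.g., \cite{Werra}) divides the pairs of teams into \textit{rounds} $R_1,\ldots,R_{n-1}$, whose indices are read modulo $n-1$.
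For distinct $x,y\in\{1,\ldots,n-1\}$,
\[
\text{$t_x$ meets $t_y$ in $R_{x+y}$,}\qquad\text{and}\qquad\text{$t_x$ meets $t_n$ in $R_{2x}$.}
\]
Every team has exactly one game in each round.
For $t_n$ this holds because $n-1$ is odd: its opponents in $R_1,\ldots,R_{n-1}$ are
\begin{align}
t_m,\ t_1,\ t_{m+1},\ t_2,\ \ldots,\ t_{m-1},\ t_{n-1}. \label{opponents}
\end{align}

\section{Our Algorithm}
\subsection{Construction of the Tournament}
We choose the venues in $R_1,\ldots,R_{n-1}$ by three rules, where $x,y\le n-1$.
\begin{itemize}
\item[(V1)] Team $t_x$ hosts $t_n$ if and only if $x$ is odd.
\item[(V2)] For $i<m$, team $t_{2i}$ hosts $t_{2i-1}$.
\item[(V3)] For $i\ne j$, team $t_x\in u_i$ hosts $t_y\in u_j$ if and only if $(j-i)\bmod m$ is odd.
\end{itemize}
Rule (V3) is consistent: the remainders $(j-i)\bmod m$ and $(i-j)\bmod m$ add up to the odd number $m$, so exactly one of them is odd.

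Let $\Rb_r$ be $R_r$ with host and visitor exchanged in every game.
Our tournament plays one round per day, in the order
\begin{align}
R_1,\ R_2,\ \ldots,\ R_{n-1},\quad \Rb_{n-2},\ \Rb_{n-1},\quad \Rb_{n-3},\ \Rb_{n-4},\ \ldots,\ \Rb_1. \label{tournament}
\end{align}
Table \ref{example} shows an example.

\begin{table}[t]
\centering
\caption{The tournament for $n=10$. An entry $y$ is a home game against $t_y$, and $-y$ is an away game against $t_y$.}
\label{example}
\smallskip
{\small\setlength{\arraycolsep}{2.5pt}
$\begin{array}{|c|rrrrrrrrr|rr|rrrrrrr|}
\hline
\rule{0pt}{2.6ex}&R_1&R_2&R_3&R_4&R_5&R_6&R_7&R_8&R_9&\Rb_8&\Rb_9&\Rb_7&\Rb_6&\Rb_5&\Rb_4&\Rb_3&\Rb_2&\Rb_1\\
\hline
t_1&-9&10&-2&3&4&-5&-6&7&8&-7&-8&6&5&-4&-3&2&-10&9\\
t_2&8&-9&1&-10&3&4&-5&-6&7&6&-7&5&-4&-3&10&-1&9&-8\\
t_3&-7&-8&9&-1&-2&10&-4&5&6&-5&-6&4&-10&2&1&-9&8&7\\
t_4&6&-7&-8&9&-1&-2&3&-10&5&10&-5&-3&2&1&-9&8&7&-6\\
t_5&10&-6&7&8&-9&1&2&-3&-4&3&4&-2&-1&9&-8&-7&6&-10\\
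t_6&-4&5&-10&7&8&-9&1&2&-3&-2&3&-1&9&-8&-7&10&-5&4\\
t_7&3&4&-5&-6&10&-8&9&-1&-2&1&2&-9&8&-10&6&5&-4&-3\\
t_8&-2&3&4&-5&-6&7&-10&9&-1&-9&1&10&-7&6&5&-4&-3&2\\
t_9&1&2&-3&-4&5&6&-7&-8&10&8&-10&7&-6&-5&4&3&-2&-1\\
t_{10}&-5&-1&6&2&-7&-3&8&4&-9&-4&9&-8&3&7&-2&-6&1&5\\
\hline
\end{array}$}
\end{table}

\subsection{Analyzing the Feasibility}
Each $R_r$ and each $\Rb_r$ occurs once in \eqref{tournament}, and $R_r$ is never next to $\Rb_r$.
Hence \eqref{tournament} is a double round-robin tournament satisfying the no-repeat constraint.
It remains to check the bounded-by-2 constraint.

The \textit{pattern} of a team is the word that records its games in $R_1,\ldots,R_{n-1}$, with $\Hm$ for home and $\Aw$ for away.
We show that every pattern has two properties.
\begin{itemize}
\item[(P1)] No three consecutive letters are equal.
\item[(P2)] If the last four letters are $\alpha\beta\gamma\delta$, then $\alpha\ne\beta$ or $\beta\ne\delta$.
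\end{itemize}

\paragraph{Teams $t_{n-1}$ and $t_n$:}
Team $t_{n-1}$ meets $t_1,\ldots,t_{n-2},t_n$ in this order, so its pattern is $(\Hm\Hm\Aw\Aw)^{(m-1)/2}\Hm$ by (V3) and (V1).
The pattern of $t_n$ is $(\Aw\Aw\Hm\Hm)^{(m-1)/2}\Aw$ by \eqref{opponents} and (V1).
Both satisfy (P1) and $\alpha\neq\beta$.

\paragraph{The other teams:}
Let $t_x\in u_i$ with $i<m$.
For $y=1,\ldots,n-1$, let $w_y$ be the letter of $t_x$ in $R_{x+y}$, where its opponent is $t_y$ if $y\ne x$ and $t_n$ if $y=x$.
The pattern of $t_x$ is a cyclic shift of $w_1\cdots w_{n-1}$.
Cut the latter word into $m$ blocks
\[
w_1w_2\mid w_3w_4\mid\cdots\mid w_{n-3}w_{n-2}\mid w_{n-1}.
\]
By (V1) and (V2), the $i$-th block is $\Hm\Aw$, whether $x=2i-1$ or $x=2i$.
By (V3), the other $m-1$ blocks, read cyclically from the $(i+1)$-th, consist alternately of $\Hm$'s and of $\Aw$'s, starting with $\Hm$'s and ending with $\Aw$'s.
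So the letter changes at every block boundary.
With $w_0=w_{n-1}$, we get for $y=1,\ldots,n-1$ that
\begin{align}
w_{y-1}=w_y\iff\text{$y$ is even and $y\ne2i$}. \label{equal}
\end{align}
This gives (P1).
For (P2), we distinguish the parity of $x$.
\begin{itemize}
\item If $x$ is odd, then $\delta=w_y$ for the even number $y=n-1-x$.
Here $y\ne 2i=x+1$, since otherwise $x$ would be the even number $m-1$.
Thus $\gamma=\delta$ by \eqref{equal}, and $\beta\ne\delta$ by (P1).
\item If $x$ is even, then $\beta=w_y$, where $y$ is the odd number $n-3-x$ if $x\le n-4$, and $y=n-2=2i$ if $x=n-2$.
Thus $\alpha\ne\beta$ by \eqref{equal}.
\end{itemize}

\paragraph{Joining the two halves:}
By (P1), no team has three equal consecutive letters within the first $n-1$ days or within the last $n-3$ days.
In the middle of \eqref{tournament}, its letters are
\[
\cdots\ \alpha\,\beta\,\gamma\,\delta\quad\bar\gamma\,\bar\delta\quad\bar\beta\,\bar\alpha\ \cdots,
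\]
where a bar exchanges $\Hm$ and $\Aw$.
Four triples remain.
Each of $\gamma\delta\bar\gamma$ and $\delta\bar\gamma\bar\delta$ contains a letter and its opposite.
The triple $\bar\gamma\bar\delta\bar\beta$ is not constant by (P1), and $\bar\delta\bar\beta\bar\alpha$ is not constant by (P2).
We have proved the following.

\begin{theorem}
For every $n\equiv2\pmod 4$ with $n\ge6$, the tournament \eqref{tournament} is feasible for TTP-2.
\end{theorem}

\subsection{Numbering of the Teams}
Call the game in which $t_x\in u_i$ visits $t_y\in u_j$ an \textit{extra game} if $i\ne j$ and $t_x$ does not visit the other team of $u_j$ on the same trip.
Let $X$ be the sum of $d_{x,y}$ over all extra games.
Its value depends on the numbering.

Start from any numbering in which $M=\{u_1,\ldots,u_m\}$.
For a \textit{shift} $s\in\{0,\ldots,m-1\}$, add $s$ to the index of every super-team, modulo $m$.
Then either keep the order of the two teams in all super-teams, or reverse it in all of them.
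This produces $2m=n$ numberings, in which every team receives each of the numbers $1,\ldots,n$ exactly once.

Our algorithm computes $M$, selects from these $n$ numberings one with the smallest $X$, and outputs the tournament \eqref{tournament}.

\subsection{Analyzing the Approximation Ratio}\label{SECratio}
\paragraph{Reduction to extra games:}
Consider the chords of a team $t_x$.
If the hosts of a trip form a super-team, its chord is an edge of $M$.
The chord of any other trip weighs at most the sum of $d_{x,y}$ over its hosts $t_y$, by the triangle inequality.
Each such term either belongs to an extra game or is the weight of the edge of $M$ at $t_x$.
No edge of $M$ is counted twice for $t_x$.
By \eqref{chords}, the total traveling distance is therefore at most
\begin{align}
\Delta+n\cdot d(M)+X. \label{UB}
\end{align}

\paragraph{Locating the extra games:}
We claim that an extra game in which $t_x\in u_i$ visits a team of $u_j$ is of at least one of the following types:
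\begin{itemize}
\item[(A)] $x=n$;
\item[(B)] $j=m$;
\item[(C)] $x$ is even and $i+j=m$;
\item[(D)] $x$ is even, $i+j=m-1$, and $i>j$.
\end{itemize}
Suppose that $x<n$ and $j<m$, and put $r=x+2j$, so that $3\le r\le 2n-3$.
Team $t_x$ meets the two teams of $u_j$ in $R_{r-1}$ and $R_r$.
By (V3), it visits them either in $R_{r-1}$ and $R_r$, or in $\Rb_{r-1}$ and $\Rb_r$.
As the game is extra, these two rounds are not adjacent in \eqref{tournament}.
The only such pairs are
\[
\{R_{n-1},R_1\},\qquad\{\Rb_{n-1},\Rb_1\},\qquad\{\Rb_{n-3},\Rb_{n-2}\}.
\]
For the first two pairs, $r=n$, which gives (C).
For the third pair, $r\in\{n-2,\,2n-3\}$, and $(j-i)\bmod m$ is odd by (V3).
If $r=2n-3$, then $x=n-1$ and $j=m-1$, so $(j-i)\bmod m=m-1$ is even, a contradiction.
Hence $r=n-2$, that is, $x=2i$ and $i+j=m-1$.
Now $j-i$ is even while $(j-i)\bmod m$ is odd, so $i>j$.
This gives (D) and proves the claim.

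\paragraph{Averaging:}
Fix two teams $p$ and $q$ in different super-teams.
Over the $n$ numberings they play $2n$ games against each other.
We count the games of each type among these.
\begin{itemize}
\item[(A)] Each of $p$ and $q$ is $t_n$ in one numbering. This gives two games.
\item[(B)] Each of $p$ and $q$ lies in $u_m$ in two numberings. This gives four games.
\item[(C)] The shift $s$ adds $2s$ to $i+j$ modulo $m$. As $m$ is odd, at most one shift has $i+j=m$.
Each of $p$ and $q$ has an even number in one of the two numberings with that shift. This gives at most two games.
\item[(D)] Likewise, at most one shift has $i+j=m-1$. The condition $i>j$ determines the visitor, whose number is even in one of the two numberings. This gives at most one game.
\end{itemize}
So at most nine of these games are extra.
The distances of all unordered pairs of teams add up to $\Delta/2$.
Hence the $n$ values of $X$ add up to at most $9\Delta/2$, and the smallest is at most $9\Delta/(2n)$.
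By \eqref{UB}, the output has total traveling distance at most
\[
\Delta+n\cdot d(M)+\frac{9}{2n}\Delta\ \le\ \left(1+\frac{9}{2n}\right)(\Delta+n\cdot d(M)).
\]
Comparing this with the lower bound \eqref{LB}, we obtain the following.

\begin{theorem}\label{THMratio}
For metric distances and $n\equiv2\pmod 4$ with $n\ge6$, our algorithm outputs a feasible tournament whose total traveling distance is at most $1+9/(2n)$ times the optimum of TTP-2.
\end{theorem}

\subsection{Analyzing the Time Complexity}
The matching $M$ is found deterministically in $O(n^3)$ time \cite{Gabow,Lawler}.
In $O(n^2)$ time we write down \eqref{tournament} and list its extra games as pairs of numbers $(x,y)$.
This list is the same for all numberings, and it has $O(n)$ entries by the claim in Section \ref{SECratio}.
All $n$ values of $X$ are thus computed in $O(n^2)$ time.

\begin{theorem}\label{THMtime}
For $n\equiv2\pmod 4$ with $n\ge6$, our algorithm is deterministic and needs one minimum weight perfect matching and $O(n^2)$ further time. In particular, it runs in $O(n^3)$ time.
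\end{theorem}

\section{Conclusion}
Theorems \ref{THMratio} and \ref{THMtime} contain the result of Kanaya and Takazawa \cite{KanayaTakazawa} for metric TTP-2 with $n\equiv2$ (mod 4), with the term $9/n$ halved.
The oddness of $n/2$, which forces a super-game of three super-teams in \cite{Imahori,ZhaoXiao3}, is exactly what makes rule (V3) consistent.
For the same reason, our construction does not cover $n\equiv0$ (mod 4).

The bound \eqref{UB} ignores what a team saves by visiting two different super-teams on one trip, so a finer choice of the numbering might give a smaller constant.
Whether TTP-2 can be solved exactly in polynomial time is listed as an open problem in \cite{Survey}.

\end{document}
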